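\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\ave{\langle}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{A short proof of uncertainty damping \\ in kinetic traffic models with driver-assist controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Tosin and Zanella on kinetic traffic models with a bounded, uncertain interaction function: in the quasi-invariant regime, driver-assist controls keep the variance of the asymptotic mean speed below a constant times the inverse square of the effective penetration rate. As in the original statement, the asymptotic mean speed is assumed to exist. We compare a single interaction with one that has no uncertain part, and then average in time. No limit equation is derived or solved. The argument covers the pointwise control when all interactions are admissible. It also covers the averaged control, whose Boltzmann-type equation has a cut-off, when the diffusion coefficient vanishes at least linearly at the extreme speeds and the fluctuation has finite variance. There, an elementary fact about intervals replaces the Fokker-Planck asymptotics of the original proof.
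\end{abstract}

\section{Introduction}
Measurements of road traffic do not place the flux on a single curve as a function of the density: in congested conditions the data spread over a two-dimensional region~\cite{kerner}. Tosin and Zanella~\cite{TZ} traced this \textit{scattering of the fundamental diagram} to an uncertain parameter $z$ in the binary interactions of a kinetic model. They then equipped a fraction of the vehicles with a feedback control steering towards a recommended speed, following the binary control approach of~\cite{AHP,TZmms}. Their main result~\cite[Theorem~3.1]{TZ} states that, for bounded and admissible interactions in the quasi-invariant regime, the $z$-variance of the asymptotic mean speed is $O((p^\ast)^{-2})$. Here $p^\ast$ is the fraction of equipped vehicles divided by the cost of the control. Similar damping effects have since been studied, through the moments of the distribution function, in models of tumour growth~\cite{tumour} and of epidemics~\cite{epidemic}.

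Two controls are considered in~\cite{TZ}. For the first one, which depends on $z$, the proof consists in finding the limit equation of the mean speed, representing its solution by Duhamel's formula and estimating the result. The second control is the $z$-average of the first. It is the one that can be implemented, but it may produce speeds outside the physical range, so the kinetic equation needs a cut-off. The theorem is extended to it in~\cite[Section~3.2.2]{TZ} by showing that the cut-off disappears in the Fokker-Planck limit. This takes a third order Taylor expansion, a localisation away from the extreme speeds, a threshold for the admissible fluctuations, and three applications of the H\"older and Chebyshev inequalities. The technique comes from~\cite{CPT} and is used also in~\cite{TZftl}.

In this work, we prove the estimate for both controls without passing through a limit equation. We compare the outcome of an interaction with the speed $w$ that the control and the random fluctuation would produce on their own. On average, $w$ relaxes towards the recommended speed. Since speeds are bounded, over long times this relaxation must be balanced by the difference between the actual outcome and $w$. It is therefore enough to bound that difference in a single interaction. Without cut-off, the bound is just the boundedness of the interaction function. With cut-off, we observe that, unless the fluctuation is large, \textit{discarding an interaction brings the outcome closer to $w$}. Hence we do not need to show that the cut-off is negligible.

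For the first control the saving is modest, because the original proof is already short. For the second one, the whole Fokker-Planck analysis is replaced by a two-line lemma and one application of dominated convergence. We keep the assumption of~\cite{TZ} on the diffusion coefficient, but we need only two moments of the fluctuation instead of three, and only the convergence of the mean speed instead of that of the distribution function. Moreover, the remainder estimate in~\cite{TZ} is written for compactly supported test functions, while the mean speed calls for $\varphi(v)=v$. Our argument applies to this test function directly.

From the methodological point of view, the model, the use of the first moment and the final passage from a bound on the mean speed to a bound on its variance are taken from~\cite{TZ}. Bounding a long-time average through the drift of a test function is a standard device for Markov processes, see e.g.~\cite{GZ}. What we add is the comparison with $w$ and the resulting treatment of the cut-off. The proofs invoke no result from these works.

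In more detail, Section~\ref{sect:model} recalls the model. Section~\ref{sect:pointwise} proves the theorem for the pointwise control and Section~\ref{sect:average} for the averaged one. Section~\ref{sect:FP}, which is not needed for the theorem, recovers from the same inequality the fact that the two controls share their Fokker-Planck limit. Section~\ref{sect:conclusions} contains some closing comments.

\section{Scattering of the fundamental diagram in the controlled model}
\label{sect:model}
\subsection{Description of the microscopic interactions}
We fix the traffic density $\rho$ and a recommended speed $v_d=v_d(\rho)\in [0,\,1]$. In the model of~\cite{TZ}, a vehicle with speed $v\in [0,\,1]$ behind a vehicle with speed $v_\ast\in [0,\,1]$ changes its speed to
\begin{equation}
	v'=v+\gamma\bigl(I(v,\,v_\ast;\,z)+\Theta u\bigr)+D(v)\eta,
	\label{eq:binary}
\end{equation}
while $v_\ast$ does not change. Here $\gamma>0$, and $z\in\R_+$ is a random parameter with an arbitrary law, whose expectation and variance we denote by $\E_z$ and $\Var_z$. The interaction function $I$ is measurable and, throughout the paper, bounded:
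\begin{equation}
	\abs{I(v,\,v_\ast;\,z)}\leq I_{\max} \qquad \forall\,v,\,v_\ast\in [0,\,1],\ z\in\R_+.
	\label{eq:Imax}
\end{equation}
The measurable function $D\geq 0$ is the diffusion coefficient and $\eta$ is a random fluctuation with $\ave{\eta}=0$, where $\ave{\cdot}$ is the average over $\eta$. The variable $\Theta\in\{0,\,1\}$ indicates whether the vehicle is equipped, and $p:=\Prob(\Theta=1)\in (0,\,1]$ is the penetration rate. The variables $\eta$ and $\Theta$ are independent of each other and of $v$, $v_\ast$, $z$.

The two controls of~\cite{TZ} minimise, respectively, the cost $\frac{1}{2}\ave{(v_d-v')^2+\nu u^2}$, with $\nu>0$, and its $z$-average. Both have the form
$$ u=\frac{\gamma\Theta}{\nu+\gamma^2\Theta^2}(v_d-v-\gamma J), \qquad
	J=
	\begin{cases}
		I(v,\,v_\ast;\,z) & \text{(pointwise control)} \\
		\E_z(I(v,\,v_\ast;\,z)) & \text{(averaged control)},
	\end{cases} $$
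and in both cases $\abs{J}\leq I_{\max}$.

The \textit{quasi-invariant regime} is the limit $\epsilon\to 0^+$ under the scaling
\begin{equation}
	\gamma=\epsilon, \qquad \nu=\kappa\epsilon, \qquad \ave{\eta^2}=\lambda\epsilon,
	\label{eq:scaling}
\end{equation}
with $\kappa,\,\lambda>0$ fixed and an interaction rate equal to $1/\epsilon$. The \textit{effective penetration rate} is $p^\ast:=p/\kappa$. Substituting $u$ and~\eqref{eq:scaling} in~\eqref{eq:binary}, and using $\Theta^2=\Theta$, we get
\begin{equation}
	v'=w+\epsilon(I-\theta J), \qquad w:=v+\theta(v_d-v)+D(v)\eta, \qquad \theta:=\frac{\epsilon\Theta}{\kappa+\epsilon}\in [0,\,1).
	\label{eq:w}
\end{equation}
The speed $w$ does not involve $I$, and it will be our term of comparison.

\subsection{Boltzmann-type description and asymptotic mean speed}
An interaction is \textit{admissible} if $v'\in [0,\,1]$. The cut-off discards the other interactions, so the speed actually taken by the vehicle is
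$$ \hat{v}:=
	\begin{cases}
		v' & \text{if } v'\in [0,\,1] \\
		v & \text{otherwise}.
	\end{cases} $$
For each $z$, let $f_\epsilon(t,\,\cdot;\,z)$, $t\geq 0$, be probability densities on $[0,\,1]$ solving the Boltzmann-type equation
\begin{equation}
	\int_0^1\varphi(v)\bigl(f_\epsilon(T,\,v;\,z)-f_\epsilon(0,\,v;\,z)\bigr)\,dv
		=\frac{1}{\epsilon}\int_0^T\E_t\bigl(\varphi(\hat{v})-\varphi(v)\bigr)\,dt
	\label{eq:Boltz}
\end{equation}
for all $T>0$ and $\varphi\in C([0,\,1])$. The symbol $\E_t$ denotes the average, at fixed $z$, over $\Theta$, $\eta$ and two independent speeds $v$, $v_\ast$ with density $f_\epsilon(t,\,\cdot;\,z)$. This is the equation with cut-off of~\cite{TZ}, integrated in time. If all interactions are admissible then $\hat{v}=v'$, and it is their equation for Maxwellian-like particles.

The mean speed, its quasi-invariant limit and the asymptotic value of the latter are
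\begin{equation}
	V_\epsilon(t;\,z):=\int_0^1vf_\epsilon(t,\,v;\,z)\,dv, \qquad
	V(t;\,z):=\lim_{\epsilon\to 0^+}V_\epsilon(t;\,z), \qquad
	V_\infty(\rho;\,z):=\lim_{t\to +\infty}V(t;\,z),
	\label{eq:V}
\end{equation}
where $\epsilon$ may run along a sequence. The scattering of the fundamental diagram is measured by
$$ \varsigma_\infty^2(\rho):=\Var_z(V_\infty(\rho;\,z)). $$
As in~\cite{TZ}, we assume that this quantity is defined, i.e. that the solutions $f_\epsilon$ and the limits in~\eqref{eq:V} exist and that $V_\infty$ is measurable in $z$.

\section{Uncertainty damping by driver-assist control}
\subsection{Pointwise control}
\label{sect:pointwise}
The following is~\cite[Theorem~3.1]{TZ}, with the constant that is implicit there.

\begin{theorem}
\label{theo:pointwise}
Let $I$ satisfy~\eqref{eq:Imax}, let $J=I$ and assume that all interactions~\eqref{eq:w} are admissible. Then
\begin{equation}
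	\abs{V_\infty(\rho;\,z)-v_d}\leq\frac{I_{\max}}{p^\ast} \quad \text{for every } z, \qquad
	\varsigma_\infty^2(\rho)\leq\frac{I_{\max}^2}{(p^\ast)^2}.
	\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
We have $\hat{v}-w=\epsilon(1-\theta)I$, hence
\begin{equation}
	\E_t\abs{\hat{v}-w}\leq\epsilon I_{\max}.
	\label{eq:one.step}
\end{equation}
Since $\eta$ is centred, $\E_t(w-v)=\frac{\epsilon p}{\kappa+\epsilon}(v_d-V_\epsilon(t;\,z))$. Take $\varphi(v)=v$ in~\eqref{eq:Boltz} and write $\hat{v}-v=(w-v)+(\hat{v}-w)$. The left-hand side of~\eqref{eq:Boltz} lies in $[-1,\,1]$, so division by $T$ gives
\begin{equation}
	\frac{p}{\kappa+\epsilon}\abs*{\frac{1}{T}\int_0^TV_\epsilon(t;\,z)\,dt-v_d}\leq I_{\max}+\frac{1}{T}.
	\label{eq:balance}
\end{equation}
Letting $\epsilon\to 0^+$, by bounded convergence, and then $T\to +\infty$ we obtain the first bound. The second one follows from $\Var_z(V_\infty)\leq\E_z((V_\infty-v_d)^2)$.
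\end{proof}

In this proof, $D$ and the law of $\eta$ may depend on $\epsilon$ in any way compatible with admissibility.

\subsection{Averaged control and cut-off}
\label{sect:average}
We now drop the admissibility assumption. The argument above used its hypotheses only through~\eqref{eq:one.step}, so we need to know how the cut-off affects the distance from $w$.

\begin{lemma}
\label{lemma:interval}
If $2w-v\in [0,\,1]$ then $\abs{\hat{v}-w}\leq\abs{v'-w}$.
\end{lemma}
\begin{proof}
Only the case $v'\notin [0,\,1]$, in which $\hat{v}=v$, needs a proof. The closed interval with endpoints $v$ and $2w-v$ has centre $w$ and radius $\abs{v-w}$. It lies in $[0,\,1]$, so it does not contain $v'$.
\end{proof}

On the random part of the interactions we assume that
\begin{equation}
	cD(v)\leq\min\{v,\,1-v\}, \qquad \eta=\sqrt{\lambda\epsilon}\,Y, \qquad \ave{Y}=0, \qquad \ave{Y^2}=1,
	\label{eq:noise}
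\end{equation}
where $c>0$, $D$ and the law of $Y$ do not depend on $\epsilon$. These are the assumptions of~\cite[Section~3.2.2]{TZ}, without the further requirements $\ave{\abs{Y}^3}<+\infty$ and $D>0$ in $(0,\,1)$ made there.

\begin{theorem}
\label{theo:average}
Under~\eqref{eq:Imax} and~\eqref{eq:noise}, the bounds~\eqref{eq:main} hold for both controls, whether or not the interactions are admissible.
\end{theorem}
\begin{proof}
Let $\epsilon\leq\kappa/3$, so that $\theta\leq\frac{1}{4}$, and set
$$ \xi:=\frac{4\abs{\eta}}{c}, \qquad M_\epsilon:=\left(1+\frac{\epsilon}{\kappa}\right)I_{\max}. $$
By~\eqref{eq:w} and~\eqref{eq:noise} we have $\abs{v'-w}\leq\epsilon M_\epsilon$ and $D(v)\abs{\eta}\leq\frac{\xi}{4}\min\{v,\,1-v\}$.

If $\xi\leq 1$ then Lemma~\ref{lemma:interval} applies. Indeed, in
$$ 2w-v=\bigl[(1-2\theta)v+2\theta v_d\bigr]+2D(v)\eta $$
the bracket lies in $[\frac{v}{2},\,1-\frac{1-v}{2}]$ and the last term has modulus at most $\frac{1}{2}\min\{v,\,1-v\}$. If instead $\xi>1$ then either $\hat{v}=v'$ or $\abs{\hat{v}-w}=\abs{v-w}\leq\frac{1}{4}+\frac{\xi}{8}\leq\xi^2$. Denoting by $\chi$ the characteristic function, in all cases we have
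\begin{equation}
	\abs{\hat{v}-w}\leq\epsilon M_\epsilon+\xi^2\chi(\xi>1).
	\label{eq:pathwise}
\end{equation}
By dominated convergence,
$$ r_\epsilon:=\frac{1}{\epsilon}\ave{\xi^2\chi(\xi>1)}
	=\frac{16\lambda}{c^2}\ave*{Y^2\chi\!\left(\abs{Y}>\frac{c}{4\sqrt{\lambda\epsilon}}\right)}\xrightarrow{\epsilon\to 0^+}0. $$
Thus~\eqref{eq:one.step}, and with it~\eqref{eq:balance}, holds with $M_\epsilon+r_\epsilon$ in place of $I_{\max}$. Since $M_\epsilon+r_\epsilon\to I_{\max}$, we conclude as in Theorem~\ref{theo:pointwise}.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:balance} holds before any limit is taken, hence it gives information also at fixed $\epsilon\leq\kappa/3$. Under~\eqref{eq:Imax} and~\eqref{eq:noise}, if $V_\epsilon(t;\,z)$ has a limit for $t\to +\infty$ then this limit is within $(\kappa+\epsilon)(M_\epsilon+r_\epsilon)/p$ of $v_d$. Here $r_\epsilon=0$ for small $\epsilon$ if $Y$ is bounded, and $r_\epsilon\leq\ave{\xi^3}/\epsilon=O(\sqrt{\epsilon})$ if $\ave{\abs{Y}^3}<+\infty$.
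\end{remark}

\begin{remark}
The constants in~\eqref{eq:main} cannot be lowered in general. Take $p=1$, $D=0$, $v_d=\frac{1}{2}$ and $\kappa I_{\max}<\frac{1}{2}$. Let $I$ depend only on $z$ and take the values $\pm I_{\max}$ with probability $\frac{1}{2}$ each. Then~\eqref{eq:w} reads $v'=(1-\theta)v+\theta(v_d+kI)$, with $k=\kappa$ for the pointwise control and $k=\kappa+\epsilon$ for the averaged one. For small $\epsilon$ these interactions are admissible and $V_\epsilon$ relaxes to $v_d+kI$ at rate $1/(\kappa+\epsilon)$. Hence $V_\infty=v_d\pm I_{\max}/p^\ast$, and both bounds are equalities.
\end{remark}

\subsection{Fokker-Planck asymptotics}
\label{sect:FP}
In~\cite{TZ} the damping estimate for the averaged control is deduced from the fact that the two controls have the same limit equation. We have not used this fact. Since it has an interest of its own, we show that it follows from~\eqref{eq:pathwise} as well.

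\begin{proposition}
\label{prop:FP}
Assume~\eqref{eq:Imax} and~\eqref{eq:noise}, fix $z$ and suppose that $f_\epsilon(t,\,\cdot;\,z)\to f(t,\,\cdot)$ in $L^1(0,\,1)$ for every $t\geq 0$. Then, for either control, for all $\varphi\in C^2([0,\,1])$ and $T>0$,
$$ \int_0^1\varphi(v)\bigl(f(T,\,v)-f(0,\,v)\bigr)\,dv=\int_0^T\int_0^1\int_0^1G(v,\,v_\ast)f(t,\,v)f(t,\,v_\ast)\,dv\,dv_\ast\,dt, $$
where
$$ G(v,\,v_\ast):=\varphi'(v)\bigl(I(v,\,v_\ast;\,z)+p^\ast(v_d-v)\bigr)+\frac{\lambda}{2}\varphi''(v)D^2(v). $$
\end{proposition}
\begin{proof}
Extend $\varphi$ to a function in $C^2_c(\R)$. Fix $v\in (0,\,1)$ and $v_\ast\in [0,\,1]$, and let $\E$ be the average over $\Theta$ and $Y$. By~\eqref{eq:w}, $v'\to v$ almost surely when $\epsilon\to 0^+$. The difference $\hat{v}-v'$ vanishes in admissible interactions, so~\eqref{eq:pathwise} and $\abs{v'-w}\leq\epsilon M_\epsilon$ give
$$ \frac{1}{\epsilon}\E\abs{\varphi(\hat{v})-\varphi(v')}\leq\|\varphi'\|_\infty\bigl(2M_\epsilon\Prob(v'\notin [0,\,1])+r_\epsilon\bigr)\to 0. $$
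Moreover, $\frac{1}{\epsilon}\E(v'-v)\to I+p^\ast(v_d-v)$, while $\frac{1}{\epsilon}(v'-v)^2$ tends to $\lambda D^2(v)Y^2$ and is bounded by a constant times $1+Y^2$. Taylor's formula of order two and dominated convergence then give $\frac{1}{\epsilon}\E(\varphi(v')-\varphi(v))\to G(v,\,v_\ast)$.

Therefore $\frac{1}{\epsilon}\E(\varphi(\hat{v})-\varphi(v))$ converges to $G$ at every point of $(0,\,1)\times [0,\,1]$, and by the same estimates it is bounded uniformly in $v$, $v_\ast$ and $\epsilon\leq\kappa/3$. Together with the $L^1$ convergence of $f_\epsilon$, this allows us to pass to the limit in~\eqref{eq:Boltz}.
\end{proof}

With $\varphi$ compactly supported in $(0,\,1)$, this is the weak form of the Fokker-Planck equation
$$ \partial_tf=\frac{\lambda}{2}\partial_v^2\left(D^2(v)f\right)
	-\partial_v\left[\left(\int_0^1I(v,\,v_\ast;\,z)f(t,\,v_\ast)\,dv_\ast+p^\ast(v_d-v)\right)f\right]. $$
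With $\varphi(v)=v$, it is the limit equation of the mean speed. Neither equation depends on the choice of the control.

\section{Conclusions}
\label{sect:conclusions}
In this paper, we have obtained the damping estimate of Tosin and Zanella from a bound on one interaction, averaged in time. The cut-off required by the averaged control adds little to the proof: when the fluctuation is small it can only reduce the distance from the comparison speed $w$, and large fluctuations are controlled by their second moment.

We have kept two restrictions of the original setting. First, the existence of the asymptotic mean speed for a general bounded $I$ is assumed rather than proved, although~\eqref{eq:balance} shows that a limit of the time averages of $V$ would be enough. Second, in the presence of the cut-off the diffusion coefficient has to vanish at least linearly at $v=0,\,1$, which excludes, for instance, $D(v)=\sqrt{v(1-v)}$.

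\end{document}
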